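\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bp}{\bar p}
\newcommand{\bpi}{\bar\pi}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A sharp threshold for the optimality of belief propagation in sparse block models with vertex labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the assortative stochastic block model with bounded average degree, two communities of relative sizes $p$ and $1-p$, and arbitrary informative vertex labels. At and below the Kesten-Stigum threshold, we determine for which $p$ local belief propagation is always optimal. If $p(1-p)\geq 1/6$, it is optimal for every average degree and every label distribution, and its excess error decays exponentially in the number of iterations. If $p(1-p)<1/6$, then for every average degree larger than one there are models below the threshold on which it is suboptimal. Above the threshold we prove optimality for all degrees and labels when $2/5\leq p\leq 3/5$. The main idea is to extend the second-order expansion that produces the constant $1/6$ from the trivial fixed point of density evolution to an arbitrary, unknown fixed point.
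\end{abstract}

\section{Introduction}
The vertices of a network often come with labels that are correlated with their communities. Belief propagation (BP) combines these labels with the graph in linear time. Since it only looks at a bounded neighborhood of each vertex, a basic question is whether an algorithm with access to the whole graph and unlimited time could do better.

Stegehuis and Massouli\'e~\cite{SM} studied this question for the stochastic block model (SBM) with two communities of relative sizes $p$ and $1-p$ and arbitrary label distributions. They showed that, as the average degree tends to infinity, BP is optimal if a certain scalar function has a single fixed point. Their numerical examples, taken below the Kesten-Stigum threshold, have one fixed point for $p=0.5$ and up to three for $p=0.05$. Their work leaves open where the boundary between these behaviors lies, whether BP actually loses accuracy beyond it, and what happens when the degree is bounded.

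At bounded degree the scalar function is replaced by density evolution, a map on probability measures. For $p=1/2$ and labels that treat the two communities symmetrically, uniqueness of its fixed point was conjectured in~\cite{KMS,MX}, proved in part by Abbe, Cornacchia, Gu and Polyanskiy~\cite{ACGP}, and proved in full by Yu and Polyanskiy~\cite{YP}. These proofs use the symmetry of both the model and the labels, as does the extension to more communities in~\cite{GP}.

For unequal communities, the value $p(1-p)=1/6$ arises from expanding density evolution around its trivial fixed point in the model without labels. This was done at large degree by Caltagirone, Lelarge and Miolane~\cite{CLM}, who checked the corresponding global behavior numerically. Ricci-Tersenghi, Semerjian and Zdeborov\'a~\cite{RSZ} predicted that the value does not depend on the degree. Still without labels, the Kesten-Stigum bound for reconstruction on trees is tight when $p$ is close enough to $1/2$~\cite{BCMR}. On regular trees it is not tight when $p(1-p)<1/6$, and it is tight when $p(1-p)>1/6$ and the degree is large enough~\cite{LN}. Informative labels remove the trivial fixed point, so these expansions do not apply to the labeled model.

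\paragraph*{Our contribution}
All our results hold at a fixed average degree.
\begin{itemize}
\item For $p(1-p)\geq1/6$, we prove that BP is optimal in every assortative model at or below the Kesten-Stigum threshold, for all informative labels.
\item We prove that the constant $1/6$ is sharp at every average degree $d>1$. The converse concerns the estimation error on the graph, and not only the number of fixed points.
\item Above the threshold our result is partial. It covers all labels and all signal strengths when $2/5\leq p\leq3/5$. For $p=1/2$ it removes the symmetry assumption on the labels in~\cite{YP}.
\end{itemize}

The following example shows why labels are an obstacle even below the threshold.

\begin{example}\label{ex}
Let $\lambda$ be the Kesten-Stigum parameter. Without labels, weak information about the neighbors of a vertex is passed on to that vertex with gain $\lambda$. Now let $p=1/4$, and let each vertex of the larger community reveal its membership with probability $1/3$. The remaining three quarters of the vertices have posterior probability $1/3$ of being in the smaller community, which multiplies their variance by $32/27$. By~\eqref{eq:K} below, the gain becomes
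\[
\tfrac34\left(\tfrac{32}{27}\right)^2\lambda=\tfrac{256}{243}\lambda .
\]
Thus labels can make density evolution amplify perturbations although $\lambda<1$ and $p(1-p)>1/6$.
\end{example}

\paragraph*{Notation}
We write $\bp=1-p$ and $\omega(g)=\int g\,\dd\omega$. Convergence of measures is weak convergence. Logarithms are natural.

\subsection{Model}
By exchanging the communities we may assume that $p\leq1/2$. Put $r=\sqrt{\bp/p}$. The spins $s_1,\dots,s_n$ are independent, equal to $r$ (community $+$) with probability $p$ and to $-1/r$ (community $-$) otherwise. They have mean zero and variance one. Given the spins, each edge $ij$ of the graph $G$ is present independently with probability
\[
\frac dn\,(1+\theta s_is_j).
\]
Both communities then have average degree $d$. This is the model of~\cite{SM}, where $\theta$ is denoted by $\lambda_2$. Unless stated otherwise, $0<\theta<1$, which is the assortative case. The Kesten-Stigum threshold is $\lambda=1$, where $\lambda=d\theta^2$.

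Independently given the spins, vertex $i$ receives a label $L_i$ from a finite set, with law $\mu$ in community $+$ and $\nu$ in community $-$. The labels are \emph{informative} if $\mu\neq\nu$. We will use
\[
\kappa=r-\frac1r,\qquad \tau=\frac{1}{6p\bp}=\frac{\kappa^2+4}{6},\qquad v(x)=(1+rx)\Big(1-\frac xr\Big)=1+\kappa x-x^2 .
\]
The condition $p\bp\geq1/6$ is equivalent to $\tau\leq1$ and to $\kappa^2\leq2$.

\subsection{Labeled Galton-Watson trees}
We summarize an observation of a spin $s$ by the posterior mean $x\in I=[-1/r,r]$, which we call a belief. The posterior variance is $v(x)$. The law $P$ of $x$ belongs to the compact convex set $\cP$ of probability measures on $I$ with mean zero, and the law of $x$ given $s$ is $(1+sx)P(\dd x)$. Let $m(P)=\int x^2\,\dd P$. We write $P\preceq P'$ if $P(f)\leq P'(f)$ for all continuous convex $f$. The smallest element of $\cP$ is $\delta_0$, and the largest is the law $\top$ of $s$. We denote by $\Lambda$ the law of $y_i=\E[s_i\mid L_i]$.

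Since $s^2=1+\kappa s$, we have $(1+sx)(1+sy)=(1+xy)(1+s(x\oplus y))$, where
\[
x\oplus y=\frac{x+y+\kappa xy}{1+xy}.
\]
Hence two conditionally independent observations with belief laws $P$ and $P'$ together have the belief law $P*P'$ given by
\[
(P*P')(f)=\iint(1+xy)f(x\oplus y)\,P(\dd x)P'(\dd y).
\]
The product $*$ is bilinear, commutative, associative and continuous, and $\top*P=\top$. Direct computation gives
\begin{equation}\label{eq:id}
v(x\oplus y)=\frac{v(x)v(y)}{(1+xy)^2},\qquad
\partial_x^2\big[(1+xy)f(x\oplus y)\big]=f''(x\oplus y)\,\frac{v(y)^2}{(1+xy)^3}.
\end{equation}
The second identity shows that $*$ preserves $\preceq$.

For fixed $t$, the ball of radius $t$ around a vertex of $G$, with its spins and labels, converges in law to the first $t$ generations of a Galton-Watson tree with Poisson$(d)$ offspring. In this tree, a child of a vertex with spin $s$ has mean spin $\theta s$; see~\cite[Theorem 13]{CLM} and~\cite{SM}. A belief $x$ about a child is therefore a belief $\theta x$ about its parent. Let $SP$ be the image of $P$ under $x\mapsto\theta x$. Density evolution is the map
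\begin{equation}\label{eq:T}
TP=T_\Lambda P=\sum_{k\geq0}e^{-d}\frac{d^k}{k!}\,\Lambda*(SP)^{*k}.
\end{equation}
The belief of the root given the labeled tree up to depth $t-1$ has law $T^t\delta_0$. If the vertices at depth $t$ and their spins are also given, it has law $T^t\top$. The map $T$ is continuous and monotone in $P$ and in $\Lambda$. As usual~\cite{RU}, $T^t\delta_0$ thus increases to the smallest fixed point $\underline P$, and $T^t\top$ decreases to the largest fixed point $\overline P$.

\subsection{Local belief propagation}
Let $N_i$ be the set of neighbors of $i$. Starting from $x^0_{i\to j}=0$, BP computes
\[
x^k_{i\to j}=y_i\oplus\bigoplus_{l\in N_i\setminus\{j\}}\theta x^{k-1}_{l\to i}\quad(1\leq k<t),\qquad
x_i^t=y_i\oplus\bigoplus_{l\in N_i}\theta x^{t-1}_{l\to i}.
\]
This is the update rule of~\cite{SM}, written for posterior means. Let $x_i^*=\E[s_i\mid G,L]$ be the exact posterior mean. We say that BP is \emph{optimal} if
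\[
\lim_{t\to\infty}\limsup_{n\to\infty}\E\big[(x_1^t-x_1^*)^2\big]=0 .
\]
The expectation is the amount by which the mean squared error of BP exceeds the minimum over all estimators.

\section{Optimality of local belief propagation}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $p(1-p)\geq1/6$, $d>0$, $0<\theta<1$ and $d\theta^2\leq1$. For all informative labels, $T$ has a unique fixed point and BP is optimal. Moreover, there are $C,c>0$, depending on the parameters, such that for all $t$
\begin{equation}\label{eq:rate}
\limsup_{n\to\infty}\E\big[(x_1^t-x_1^*)^2\big]\leq Ce^{-ct}.
\end{equation}
\end{theorem}

The condition on $p$ cannot be relaxed at any degree $d>1$.

\begin{theorem}\label{thm:converse}
Let $p(1-p)<1/6$ and $d>1$. There is a $\lambda_0<1$ with the following property. For every $\theta>0$ with $\lambda_0<d\theta^2<1$, there is an $\varepsilon\in(0,1)$ such that BP is not optimal when each label reveals the spin with probability $\varepsilon$ and is blank otherwise.
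\end{theorem}

The method also applies above the Kesten-Stigum threshold.

\begin{theorem}\label{thm:above}
For all $d>0$ and all informative labels, the conclusions of Theorem~\ref{thm:main} hold in each of the following cases:
\begin{itemize}
\item[(a)] $p=1/2$ and $0<|\theta|<1$;
\item[(b)] $2/5\leq p\leq3/5$ and $0<\theta<1$;
\item[(c)] $0<\theta<1$ and $\lambda e^{-(\lambda-1)_+/2}\sum_\ell\sqrt{\mu(\ell)\nu(\ell)}<(4p\bp)^{3/2}$.
\end{itemize}
\end{theorem}

We first discuss some consequences and the method.

\paragraph{The threshold}
Fix $d>1$. By Theorems~\ref{thm:main} and~\ref{thm:converse}, BP is optimal for all $\theta\in(0,d^{-1/2}]$ and all informative labels if and only if the larger community is at most $2+\sqrt3$ times the smaller one. Since BP computes exact posteriors on trees, no algorithm of bounded depth is optimal in the setting of Theorem~\ref{thm:converse}.

\paragraph{Success probability}
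In~\cite{SM}, an estimate $\hat\sigma_1\in\{+,-\}$ is scored by $\mathbb P(\hat\sigma_1=+\mid s_1>0)+\mathbb P(\hat\sigma_1=-\mid s_1<0)-1$. This equals $(p\bp)^{-1/2}\E[x_1^*;\hat\sigma_1=+]$. It is maximized by the sign of $x_1^*$, and the sign of $x_1^t$ loses at most $(p\bp)^{-1/2}\E|x_1^t-x_1^*|$. Under Theorems~\ref{thm:main} and~\ref{thm:above}, the best score therefore converges to $(4p\bp)^{-1/2}\int|x|\,\dd\underline P$, and BP attains it as $t\to\infty$.

\paragraph{Increasing the label information}
Since $\lambda e^{-(\lambda-1)_+/2}\leq2/\sqrt e$, case (c) gives for each $p$ a level of label information beyond which BP is optimal for all $d$ and $\theta$. This effect was observed numerically in~\cite{SM}. Condition (c) and the Bhattacharyya bound behind it are adapted from the symmetric case in~\cite{ACGP}.

\paragraph{Idea of the proof}
Suppose that there are several fixed points, and reveal more and more spins. At some moment the smallest fixed point must lose its linear stability, and the quadratic term of $T$ in the neutral direction must then be nonnegative. At the trivial fixed point, this quadratic term is a positive multiple of $\tau-1$, as found in~\cite{CLM,RSZ,LN}; see also~\cite{Sly}. We show that at any fixed point it depends only on the neutral direction $\omega$, and is a weighted average of $\tau-v(Z)$ for a belief $Z$ built from three independent samples of $\omega$. Neutrality of $\omega$ then forces this average to be negative. We never need to compute the fixed point itself.

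\section{Proof of Theorem~\ref{thm:main}}
Lemmas~\ref{lem:linear}--\ref{lem:unique} also hold when $p=1/2$ and $-1<\theta<0$. In both settings $1+\theta xy\geq1-|\theta|$ on $I^2$.

We first linearize $T$. For $P\preceq P'$, let $\omega_{P,P'}$ be the nonnegative measure on $I$ with density $x\mapsto\int(y-x)_+(P'-P)(\dd y)$. By Taylor's formula,
\begin{equation}\label{eq:pot}
P'(f)-P(f)=\omega_{P,P'}(f'')\qquad\text{for } f\in C^2(I).
\end{equation}
Its mass is $(m(P')-m(P))/2$, and it vanishes only if $P=P'$. These measures add up along increasing chains. For $P\in\cP$ define the positive kernel
\begin{equation}\label{eq:K}
K_Pg(x)=\lambda\int g(\theta x\oplus y)\,\frac{v(y)^2}{(1+\theta xy)^3}\,P(\dd y),
\end{equation}
which acts on measures by $(\omega K_P)(g)=\omega(K_Pg)$. For $g\in C(I)$, the map $P\mapsto K_Pg$ is continuous into $C(I)$. Only interior points $y$ contribute to~\eqref{eq:K}, so $\omega K_P$ does not charge the endpoints of $I$. We may thus also apply $K_P$ to nonnegative functions defined on the interior. Finally, put
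\[
g_\omega(x)=\int\frac{\omega(\dd x')}{(1+\theta xx')^3},\qquad
D(x,y,z)=1+xy+xz+yz+\kappa xyz=(1+xy)\big(1+z(x\oplus y)\big).
\]
Since $D(x,y,z)=\E[(1+sx)(1+sy)(1+sz)]$, we have $D(\theta x,\theta x',y)\geq(1-|\theta|)^2$ on $I^3$.

\begin{lemma}\label{lem:linear}
Let $P\preceq P'$ and $P_\alpha=P+\alpha(P'-P)$. Then
\begin{equation}\label{eq:lin}
\omega_{TP,TP'}=\int_0^1\omega_{P,P'}K_{TP_\alpha}\,\dd\alpha .
\end{equation}
Furthermore, $K_Pg_\omega=g_{\omega K_P}$ for every $P\in\cP$ and every finite measure $\omega$.
\end{lemma}
\begin{proof}
Differentiating~\eqref{eq:T} term by term gives
\begin{equation}\label{eq:dT}
\partial_\alpha TP_\alpha=d\,(TP_\alpha)*S(P'-P).
\end{equation}
Integrate $f\in C^2(I)$ against this. By~\eqref{eq:pot} and~\eqref{eq:id}, the result is $\omega_{P,P'}(K_{TP_\alpha}f'')$, which proves~\eqref{eq:lin}. Next,
\begin{equation}\label{eq:sym}
K_Pg_\omega(x)=\lambda\iint\frac{v(y)^2}{D(\theta x,\theta x',y)^3}\,P(\dd y)\,\omega(\dd x').
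\end{equation}
The integrand is symmetric in $x$ and $x'$, so this equals $\omega(K_Pg_{\delta_x})=g_{\omega K_P}(x)$.
\end{proof}

The second statement turns an invariant measure of $K_P$ into an invariant function. This lets us compute the quadratic term of $T$. For a probability measure $\omega$, take independent $X_1,X_2,X_3\sim\omega$ and define
\begin{equation}\label{eq:Phi}
\Phi(\omega)=\E\Big[\frac{\tau-v(Z)}{D^3}\Big],\qquad Z=\theta X_1\oplus\theta X_2\oplus X_3,\quad D=D(\theta X_1,\theta X_2,X_3).
\end{equation}
Note that $\Phi(\delta_0)=\tau-1$.

\begin{lemma}\label{lem:second}
Let $TP=P$, and let $P_k\to P$ with $P_k\neq P$. Suppose that either all $P_k\succeq P$ or all $P_k\preceq P$. Let $\omega_k$ be the measure in~\eqref{eq:pot} for the pair $P,P_k$, taken in increasing order, and let $\omega_k'$ be the one for $P,TP_k$. Suppose that $\omega_k/e_k\to\omega$, where $e_k=\omega_k(1)$. Then $\omega_k'/e_k\to\omega K_P$. If moreover $\omega K_P=\omega$, then
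\[
\omega_k'(g_\omega)-\omega_k(g_\omega)=\pm6\lambda e_k^2\,\big(\Phi(\omega)+o(1)\big),
\]
with the plus sign when $P_k\succeq P$ and the minus sign when $P_k\preceq P$.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:lin} and continuity. For the second, let $R_{k,\alpha}=T(P+\alpha(P_k-P))$, and let $\omega_{k,\alpha}$ be the measure for the pair $P,R_{k,\alpha}$. By the first claim $\omega_{k,\alpha}/e_k\to\alpha\omega$, and by~\eqref{eq:lin} these measures have uniformly bounded mass. Lemma~\ref{lem:linear} gives $K_Pg_\omega=g_\omega$. Thus, by~\eqref{eq:lin}, \eqref{eq:sym} and~\eqref{eq:pot},
\begin{align*}
\omega_k'(g_\omega)-\omega_k(g_\omega)&=\int_0^1\omega_k\big(K_{R_{k,\alpha}}g_\omega-K_Pg_\omega\big)\,\dd\alpha\\
&=\pm\lambda\int_0^1\!\!\iiint\partial_y^2\Big[\frac{v(y)^2}{D(\theta x,\theta x',y)^3}\Big]\,\omega_k(\dd x)\,\omega(\dd x')\,\omega_{k,\alpha}(\dd y)\,\dd\alpha .
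\end{align*}
Put $w=\theta x\oplus\theta x'$. By the first identity in~\eqref{eq:id}, $v(y)^2/(1+wy)^3=(1+wy)\,v(w\oplus y)^2/v(w)^2$. The second identity then gives
\[
\partial_y^2\Big[\frac{v(y)^2}{D(\theta x,\theta x',y)^3}\Big]=\frac{(v^2)''(w\oplus y)}{D(\theta x,\theta x',y)^3}.
\]
Since $(v')^2=\kappa^2+4-4v$, we have $(v^2)''=12(\tau-v)$. Dividing by $e_k^2$ and letting $k\to\infty$ proves the claim.
\end{proof}

We call a fixed point $P$ \emph{stable} if $K_Pg<g$ everywhere on $I$ for some strictly positive $g\in C(I)$. We call a probability measure $\omega$ \emph{critical} at $P$ if
\[
\omega K_P=\omega\qquad\text{and}\qquad\Phi(\omega)\geq0 .
\]

\begin{lemma}\label{lem:dich}
Let $\Lambda\neq\delta_0$. If $\underline P$ is not stable, then there is a critical measure at $\underline P$.
\end{lemma}
\begin{proof}
If $\Lambda=\top$, then $K_{\underline P}=0$ and $\underline P$ is stable. So let $\Lambda\neq\top$. Put $P_k=T^k\delta_0$ and $\omega_k=\omega_{P_k,\underline P}$. We have $\omega_0\neq0$ because $\underline P\succeq\Lambda$. Every measure $TR$ is at least $e^{-d}\Lambda$, so it charges the interior of $I$ and $K_{TR}1>0$. By~\eqref{eq:lin}, all $\omega_k$ are nonzero. Pass to a subsequence along which $\omega_k/\omega_k(1)$ converges to some $\omega$.

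In the notation of Lemma~\ref{lem:second}, $\omega_k'=\omega_{k+1}\leq\omega_k$, so $\omega K_{\underline P}\leq\omega$. If these two measures differ, then $g_\omega-K_{\underline P}g_\omega=g_{\omega-\omega K_{\underline P}}>0$, and $\underline P$ is stable. Otherwise $\omega_k'\leq\omega_k$ and the second part of Lemma~\ref{lem:second} give $\Phi(\omega)\geq0$.
\end{proof}

The next two lemmas show that it is enough to rule out critical measures.

\begin{lemma}\label{lem:local}
Let $P$ be a stable fixed point of $T_\Lambda$, with function $g$. There are $\rho<1$ and a neighborhood $\mathcal N$ of $P$ such that, for all $\Lambda'$ close to $\Lambda$ and all $R\preceq R'$ in $\mathcal N$,
\begin{equation}\label{eq:contr}
\omega_{T_{\Lambda'}R,\,T_{\Lambda'}R'}(g)\leq\rho\,\omega_{R,R'}(g).
\end{equation}
If $\Lambda'\succeq\Lambda$ and $\Lambda'\to\Lambda$, then $T_{\Lambda'}$ has a fixed point that tends to $P$.
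\end{lemma}
\begin{proof}
By continuity, there is a $\rho<1$ such that $K_{T_{\Lambda'}R}\,g\leq\rho g$ for $\Lambda'$ close to $\Lambda$ and $R$ in a convex neighborhood $\mathcal N$ of $P$. Then~\eqref{eq:lin} gives~\eqref{eq:contr}.

If $\Lambda'\succeq\Lambda$, the sequence $R_k=T_{\Lambda'}^kP$ increases to a fixed point. Put $b_k=\omega_{P,R_k}(g)$. There is an $\eta>0$, independent of $\Lambda'$, such that $b_k\leq\eta$ implies $R_k\in\mathcal N$, and hence $b_{k+1}\leq b_1+\rho b_k$. Now $b_1\to0$ as $\Lambda'\to\Lambda$. Once $b_1\leq(1-\rho)\eta$, induction gives $b_k\leq b_1/(1-\rho)$ for all $k$.
\end{proof}

\begin{lemma}\label{lem:unique}
Let $\Lambda_\varepsilon=(1-\varepsilon)\Lambda+\varepsilon\top$. If the smallest fixed point of $T_{\Lambda_\varepsilon}$ is stable for every $\varepsilon\in[0,1]$, then $T_\Lambda$ has a unique fixed point and~\eqref{eq:rate} holds.
\end{lemma}
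\begin{proof}
Let $\underline P_\varepsilon\preceq\overline P_\varepsilon$ be the extreme fixed points, and let $\mathcal E$ be the set of $\varepsilon$ for which they differ. Note that $1\notin\mathcal E$. Suppose that $\mathcal E$ is nonempty, with supremum $\varepsilon_*$.

If $\varepsilon_*\in\mathcal E$, let $\varepsilon\downarrow\varepsilon_*$. The unique fixed point at $\varepsilon$ dominates $\overline P_{\varepsilon_*}$, and it tends to $\underline P_{\varepsilon_*}$ by Lemma~\ref{lem:local}. This contradicts $\varepsilon_*\in\mathcal E$. If $\varepsilon_*\notin\mathcal E$, let $\varepsilon\uparrow\varepsilon_*$ within $\mathcal E$. By compactness, $\underline P_\varepsilon$ and $\overline P_\varepsilon$ both tend to the unique fixed point at $\varepsilon_*$. Then~\eqref{eq:contr} forces them to coincide, again a contradiction. Thus $\mathcal E$ is empty.

Now $T^t\delta_0$ and $T^t\top$ converge to the same stable fixed point, and~\eqref{eq:contr} gives
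\[
m(T^t\top)-m(T^t\delta_0)\leq Ce^{-ct}.
\]
We pass to the graph as in~\cite{MX,SM}. Let $\tilde x$ be the posterior mean of $s_1$ given $G$, $L$ and the spins of all vertices at distance at least $t$ from vertex $1$. With high probability the ball of radius $t$ is a tree, its size is tight, and $\sum_js_j=o(n)$. For each vertex $i$ with unrevealed spin, the non-edges at $i$ then contribute a likelihood factor $\prod_j(1-d(1+\theta s_is_j)/n)=e^{-d}+o(1)$, whatever the values of the unrevealed spins. Hence $(x_1^t,\tilde x)$ converges in law to the pair $(x,x')$ of root beliefs on the tree, with laws $T^t\delta_0$ and $T^t\top$ and with $\E[x'\mid x]=x$. Since $x_1^*=\E[\tilde x\mid G,L]$, Jensen's inequality yields
\[
\E\big[(x_1^*-x_1^t)^2\big]\leq\E\big[(\tilde x-x_1^t)^2\big]\longrightarrow m(T^t\top)-m(T^t\delta_0).\qedhere
\]
\end{proof}

We now turn to the critical measures. For a critical $\omega$, we write $X\sim\omega$ and $U=\theta X$. Let $B(P)=\int\sqrt v\,\dd P$ be the Bhattacharyya coefficient of $P$. By~\eqref{eq:id}, $K_P(v^{-3/2})(x)=\lambda B(P)v(\theta x)^{-3/2}$, so that
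\begin{equation}\label{eq:bh}
\E\big[v(X)^{-3/2}\big]=\lambda B(P)\,\E\big[v(U)^{-3/2}\big].
\end{equation}
Both sides are finite, because $U$ stays away from the endpoints of $I$. The following lemma reduces the triple integral~\eqref{eq:Phi} to a single one.

\begin{lemma}\label{lem:holder}
Let $\theta>0$ and $\tau\leq1$, and let $\omega$ be critical at $P$. Let $g\geq0$ be a $C^2$ function on the interior of $I$ with $g''/2\geq56/27$ and $\E g(X)\leq\E g(U)$. Then
\begin{equation}\label{eq:key}
-\tfrac12\log\tau-\tfrac13\log(\lambda B(P))\leq\E\Big[\tfrac{28}{9}U^2+v(U)^{-3/2}-1-Ug'(U)\Big].
\end{equation}
\end{lemma}
\begin{proof}
Let $\Pi=v(\theta X_1)v(\theta X_2)v(X_3)$. By~\eqref{eq:id}, $v(Z)=\Pi/D^2$, so $D^{-3}=(v(Z)D^{-3})^{3/5}(\Pi^{-3/2})^{2/5}$. H\"older's inequality and $\Phi(\omega)\geq0$ give
\[
\E[D^{-3}]\leq\big(\tau\,\E[D^{-3}]\big)^{3/5}\,\E[\Pi^{-3/2}]^{2/5}.
\]
Using Jensen's inequality, independence and~\eqref{eq:bh}, we obtain
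\begin{equation}\label{eq:h}
\E[D]^{-3}\leq\E[D^{-3}]\leq\tau^{3/2}\lambda B(P)\,\E\big[v(U)^{-3/2}\big]^3 .
\end{equation}
Put $b=(2\theta+\theta^2)\E[X]^2$. Since $\theta^{4/3}\leq(2\theta+\theta^2)/3$ and $\kappa^2\leq2$,
\[
\E[D]=1+b+\kappa\theta^2\E[X]^3\leq1+b+\sqrt{2b^3/27}\leq1+\tfrac{28}{27}b+\tfrac12b^2\leq e^{28b/27}.
\]
Also $b\leq\E[2XU+U^2]$. Taking logarithms in~\eqref{eq:h} and using $\log z\leq z-1$, the left side of~\eqref{eq:key} is at most
\begin{equation}\label{eq:h2}
\E\Big[\tfrac{28}{27}(2XU+U^2)+v(U)^{-3/2}-1\Big].
\end{equation}
Let $g[u,x]=(g(x)-g(u))/(x-u)$, with $g[u,u]=g'(u)$. The bound on $g''$ makes $x\mapsto g[u,x]-\frac{56}{27}x$ nondecreasing. As $X-U$ has the sign of $U$,
\[
U\big(g'(U)-\tfrac{56}{27}U\big)\leq U\big(g[U,X]-\tfrac{56}{27}X\big)=\tfrac{\theta}{1-\theta}\big(g(X)-g(U)\big)-\tfrac{56}{27}XU .
\]
Thus $\frac{56}{27}\E[XU]\leq\E[\frac{56}{27}U^2-Ug'(U)]$. Inserting this in~\eqref{eq:h2} proves the lemma.
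\end{proof}

It remains to choose $g$. The condition $p\bp\geq1/6$ implies $p\geq(3-\sqrt3)/6>0.21$.

\begin{lemma}\label{lem:calc}
Let $0.21\leq p<1/3$, and put
\[
g(u)=\beta\,\frac{1+ru}{v(u)^2},\qquad\beta=\frac{3(1-2p)}{2(1-3p)}.
\]
On the interior of $I$ we have $g''/2\geq56/27$ and $ug'(u)\geq\frac{28}{9}u^2+v(u)^{-3/2}-1$.
\end{lemma}
\begin{proof}
Let $\pi=p+\sqrt{p\bp}\,u\in(0,1)$ and $\bpi=1-\pi$, so that $1+ru=\pi/p$ and $1-u/r=\bpi/\bp$. Then
\[
g=\beta p\bp^2\Big(\frac1\pi+\frac1\bpi+\frac1{\bpi^2}\Big),\qquad
\frac{g''}{2}=\beta p^2\bp^3\,V(\pi),\quad V(\pi)=\frac1{\pi^3}+\frac1{\bpi^3}+\frac3{\bpi^4},
\]
where derivatives of $g$ are taken in $u$. The factor $\beta p^2\bp^3$ increases with $p$ and exceeds $0.051$ at $p=0.21$. The function $V$ is convex, with $V(0.375)>42.7$ and $-7<V'(0.375)<0<V'(0.38)$. Hence $V>42$, and $g''/2>2.14>56/27$.

By the inequality of arithmetic and geometric means,
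\[
v(u)^{-3/2}\leq f(u):=\frac{(1+ru)+(1-u/r)}{2v(u)^2}=\frac{p\bp}{2}\Big(\frac1\pi+\frac1\bpi+\frac p{\pi^2}+\frac{\bp}{\bpi^2}\Big).
\]
We have $f(0)=1$ and, by the choice of $\beta$, $f'(0)=g'(0)=-3\kappa/2$. Computing term by term,
\begin{align*}
\frac{f(u)-1-f'(0)u}{u^2}&=\frac12\Big(\frac{3\bp^2}{\pi}+\frac{p\bp^2}{\pi^2}+\frac{3p^2}{\bpi}+\frac{p^2\bp}{\bpi^2}\Big),\\
\frac{g'(u)-g'(0)}{u}&=\beta\Big(\frac{\bp^3}{\pi}+\frac{p\bp^3}{\pi^2}+\frac{p^2(2+\bp)}{\bpi}+\frac{p^2\bp(2+\bp)}{\bpi^2}+\frac{2p^2\bp^2}{\bpi^3}\Big).
\end{align*}
Subtracting, and writing $\gamma=3p^2\bp^2/(1-3p)$,
\[
\frac{ug'(u)-f(u)+1}{u^2}=\frac\gamma\pi+\frac\gamma\bpi+\frac{p(\gamma+\bp^2)}{\pi^2}+\frac{\bp(\gamma+p^2)}{\bpi^2}+\frac{(1-2p)\gamma}{\bpi^3}.
\]
All five coefficients increase with $p$ on $(0,1/3)$, because $p\bp$, $p\bp^2$ and $(1-2p)/(1-3p)$ do. Evaluating them at $p=0.21$, the right side is at least
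\[
W(\pi)=\frac{0.223}{\pi}+\frac{0.223}{\bpi}+\frac{0.177}{\pi^2}+\frac{0.211}{\bpi^2}+\frac{0.129}{\bpi^3}.
\]
This function is convex, with $W(0.41)>3.2$ and $-0.6<W'(0.41)<0<W'(0.42)$. Hence $W>3.19>28/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:dich} and~\ref{lem:unique}, it suffices to show that for $\Lambda\neq\delta_0$ no measure is critical at a fixed point $P$. Suppose that $\omega$ is critical. For $c\in I$, let $h_c(x)=(1+cx)/v(x)^2\geq0$. With $u=\theta x$, identity~\eqref{eq:id} gives
\[
K_Ph_c(x)\leq\frac{\lambda}{v(u)^2}\int D(u,y,c)\,P(\dd y)=\lambda h_c(u).
\]
Here the inequality adds the nonnegative contribution of the endpoints, and the equality uses that $P$ has mean zero. As $\omega K_P=\omega$ and $\lambda\leq1$,
\begin{equation}\label{eq:hc}
\E h_c(X)\leq\E h_c(U).
\end{equation}

First let $1/3\leq p\leq1/2$. Then $2\kappa\in I$, so $h_{2\kappa}$ is a convex combination of $h_r$ and $h_{-1/r}$. These are positive multiples of $1/(\pi\bpi^2)$ and $1/(\pi^2\bpi)$, and are strictly convex. Since $h_{2\kappa}'(0)=0$, we get $h_{2\kappa}(x)>h_{2\kappa}(\theta x)$ for $x\neq0$. Now~\eqref{eq:hc} forces $\omega=\delta_0$. But $\Phi(\delta_0)=\tau-1<0$, a contradiction.

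Next let $p<1/3$. By~\eqref{eq:hc} and Lemma~\ref{lem:calc}, Lemma~\ref{lem:holder} applies to $g=\beta h_r$, and the right side of~\eqref{eq:key} is at most zero. The left side is strictly positive, because $\tau\leq1$, $\lambda\leq1$ and $B(P)\leq\sqrt{1-m(P)}<1$. This is again a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}
In this section $\tau>1$ and $d>1$. Let $T_0$ denote density evolution without labels. Revealing each spin with probability $\varepsilon$ gives the map $T_\varepsilon P=(1-\varepsilon)T_0P+\varepsilon\top$, with smallest fixed point $\underline P_\varepsilon$. We first show that $\underline P_\varepsilon$ has to jump on its way from $\delta_0$ to $\top$.

\begin{lemma}\label{lem:gap}
There are $\eta\in(0,1)$ and $\lambda_0<1$ such that, for $\lambda_0<\lambda\leq1$, no fixed point $P$ of any $T_\varepsilon$ has $m(P)=\eta$.
\end{lemma}
\begin{proof}
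A fixed point of $T_\varepsilon$ satisfies $T_0P\preceq P$, so it suffices to exclude this relation when $m(P)=\eta$. By compactness and continuity in $\theta$, we only need to do so for $\lambda=1$.

If no $\eta$ works, there are $P_k\to\delta_0$ with $P_k\neq\delta_0$ and $T_0P_k\preceq P_k$. Apply Lemma~\ref{lem:second} at the fixed point $\delta_0$, along a subsequence. Since $\omega_k'\leq\omega_k$ and $K_{\delta_0}g(x)=g(\theta x)$, the limit satisfies $S\omega\leq\omega$. The two masses are equal, so $S\omega=\omega$ and $\omega=\delta_0$. But $\Phi(\delta_0)=\tau-1>0$, and the second part of Lemma~\ref{lem:second} contradicts $\omega_k'\leq\omega_k$.
\end{proof}

To turn the jump into a loss of accuracy we use the area argument of coding theory~\cite{MMU}, with a potential function as in~\cite{KYMP}. Let $\mathcal H(P)$ be the conditional entropy of a spin given a belief with law $P$; it is linear and continuous in $P$. Define the symmetric bilinear form
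\[
J(P,P')=\iint(1+\theta xy)\log(1+\theta xy)\,P(\dd x)P'(\dd y).
\]

\begin{lemma}\label{lem:area}
For $\lambda_0<\lambda<1$,
\[
\int_0^1\mathcal H(T_0\underline P_\varepsilon)\,\dd\varepsilon>\mathcal H(\delta_0)-\frac d2J(\top,\top).
\]
\end{lemma}
\begin{proof}
Let $\Psi_\varepsilon(P)=\mathcal H(T_\varepsilon P)-\frac d2J(\top-P,\top-P)$. For conditionally independent observations $O_1,O_2$ of $s$, mutual information satisfies $I(s;O_2\mid O_1)=I(s;O_2)-I(O_1;O_2)$. In our notation this reads $\mathcal H(R*SP)=\mathcal H(R)-J(\top-R,P)$. Together with~\eqref{eq:dT} it gives, along a segment $P_\alpha=P+\alpha\Delta$,
\[
\partial_\alpha\Psi_\varepsilon(P_\alpha)=d\,J(T_\varepsilon P_\alpha-P_\alpha,\Delta).
\]
For $P\preceq P'$ and $R\preceq R'$, two applications of~\eqref{eq:pot} give
\[
J(P'-P,R'-R)=2\theta^2\iint(1+\theta xy)^{-3}\,\omega_{P,P'}(\dd x)\,\omega_{R,R'}(\dd y)\geq0 .
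\]
Suppose that $P\preceq T_\varepsilon P$, and take $\Delta=T_\varepsilon P-P$. Then $T_\varepsilon P_\alpha-P_\alpha=(T_\varepsilon P_\alpha-T_\varepsilon P)+(1-\alpha)\Delta$, so that
\begin{equation}\label{eq:gain}
\Psi_\varepsilon(T_\varepsilon P)-\Psi_\varepsilon(P)\geq\frac d2J(\Delta,\Delta)\geq0 .
\end{equation}
The pairs $(\varepsilon,P)$ with $P\preceq T_\varepsilon P$ and $m(P)\leq\eta\leq m(T_\varepsilon P)$ form a compact set. On this set $\Delta\neq0$ by Lemma~\ref{lem:gap}, so the gain in~\eqref{eq:gain} is at least some $c>0$.

Let $\varepsilon_j=j/N$. Iterating $T_{\varepsilon_{j+1}}$ from $\underline P_{\varepsilon_j}$ gives a sequence that increases to $\underline P_{\varepsilon_{j+1}}$. Together, these sequences lead from $\delta_0$ to $\top$. No $\underline P_{\varepsilon_j}$ has second moment $\eta$, so some single step crosses the level $\eta$. Changing the parameter from $\varepsilon_j$ to $\varepsilon_{j+1}$ at $\underline P_{\varepsilon_j}$ lowers $\Psi$ by $\mathcal H(T_0\underline P_{\varepsilon_j})/N$. Therefore
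\[
0=\Psi_1(\top)\geq\Psi_0(\delta_0)+c-\frac1N\sum_{j<N}\mathcal H(T_0\underline P_{\varepsilon_j}).
\]
Here $\Psi_0(\delta_0)=\mathcal H(\delta_0)-\frac d2J(\top,\top)$. The summand is monotone in $\varepsilon$, so letting $N\to\infty$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Fix $\lambda_0<\lambda<1$, and suppose that BP is optimal for every $\varepsilon\in(0,1)$. Then the law of $x_1^*$ converges to $\underline P_\varepsilon$. We compute the conditional entropy of the spin vector $\mathbf s$ in two ways.

Differentiating $H(\mathbf s\mid G,L)$ in $\varepsilon$ gives $-\sum_iH(s_i\mid G,(L_j)_{j\neq i})$, as in~\cite{ACGP}. By bounded convergence,
\begin{equation}\label{eq:ent1}
\frac1nH(\mathbf s\mid G)=\int_0^1\frac{H(s_1\mid G,L)}{1-\varepsilon}\,\dd\varepsilon\longrightarrow\int_0^1\mathcal H(T_0\underline P_\varepsilon)\,\dd\varepsilon .
\end{equation}
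Next, let $\mathsf D_n$ be the Kullback-Leibler divergence of the law of $G$ from the Erd\H{o}s-R\'enyi law with edge probability $d/n$. The same divergence conditionally on $\mathbf s$ has mean $n\frac d2J(\top,\top)+O(1)$, and this mean equals $I(\mathbf s;G)+\mathsf D_n$. Thus
\begin{equation}\label{eq:ent2}
\frac1nH(\mathbf s\mid G)=\mathcal H(\delta_0)-\frac d2J(\top,\top)+\frac{\mathsf D_n}{n}+o(1).
\end{equation}
To bound $\mathsf D_n$, expose the vertex pairs one at a time, and bound each term of the chain rule by the corresponding $\chi^2$ divergence. Conditioning on all of $G$ only increases the second moment of a posterior mean, so
\[
\frac{\mathsf D_n}{n}\leq\frac{\lambda}{2(1-d/n)}\,\E\big[\E[s_1s_2\mid G]^2\big]\leq\frac{\lambda r^2}{2(1-d/n)}\,\E\big[\E[s_1\mid G,s_2]^2\big].
\]
For any $\varepsilon>0$, with high probability some vertex other than $1$ is revealed. By exchangeability, the last expectation is at most $\E[(x_1^*)^2]+o(1)=m(\underline P_\varepsilon)+o(1)$. Since $K_{\delta_0}1=\lambda<1$, the fixed point $\delta_0$ of $T_0$ is stable, and Lemma~\ref{lem:local} gives $m(\underline P_\varepsilon)\to0$ as $\varepsilon\to0$. Hence $\mathsf D_n=o(n)$. Now~\eqref{eq:ent1} and~\eqref{eq:ent2} contradict Lemma~\ref{lem:area}.
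\end{proof}

\section{Proof of Theorem~\ref{thm:above}}
For $\lambda>1$ we lose~\eqref{eq:hc}. To replace it, we use that a nontrivial fixed point carries at least as much information as a linear estimator. This is the classical second moment bound for reconstruction~\cite{EKPS}, which we apply under every prior for the root.

\begin{lemma}\label{lem:above}
Let $\theta>0$ or $p=1/2$. Let $P\neq\delta_0$ be a fixed point, and let $\omega$ be critical at $P$. Then
\begin{equation}\label{eq:c0}
\E\Big[\frac1{v(X)}\Big]\leq\E\Big[\frac1{v(U)}\Big]\qquad\text{and}\qquad B(P)\leq B(\Lambda)\,e^{-(\lambda-1)_+/2}.
\end{equation}
\end{lemma}
\begin{proof}
For interior $u$, let $F(u)=\int y^2(1+uy)^{-1}P(\dd y)>0$, and write $\psi=1/v$. We have $v(y)/(1+uy)=1+(\kappa-u)y-v(u)y^2/(1+uy)$. With~\eqref{eq:id}, this gives
\begin{equation}\label{eq:Kpsi}
K_P\psi(x)=\lambda\psi(u)\big(1-v(u)F(u)\big),\qquad u=\theta x .
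\end{equation}
By~\eqref{eq:id}, $B$ is multiplicative under $*$, so $B(P)=B(\Lambda)e^{-d(1-B(SP))}$. For $\lambda\leq1$ both claims follow. From now on let $\lambda>1$.

By~\eqref{eq:T}, $P$ is the law of the belief $y$ about $s$ given a label and a point process $(z_i)$, which given $s$ is Poisson with intensity $d(1+sz)SP(\dd z)$. Change the prior of $s$ to the one with mean $u$. Then $y$ has law $(1+uy)P(\dd y)$, and the posterior mean is $u\oplus y=u+v(u)y/(1+uy)$. Its variance is $v(u)^2F(u)$. Let $Y=\sum_iz_i/(1+uz_i)$ and $A=\lambda F(\theta u)$. Then $\E[Y\mid s]=A(s-u)$ and $\E\operatorname{Var}(Y\mid s)=A$. By the Cauchy-Schwarz inequality,
\[
v(u)^2F(u)\geq\frac{\operatorname{Cov}(s,Y)^2}{\operatorname{Var}Y}=\frac{A^2v(u)^2}{A+A^2v(u)},\qquad\text{that is,}\qquad\frac1{F(u)}\leq v(u)+\frac1{\lambda F(\theta u)} .
\]
Iterating, and using $F(0)>0$ and $\lambda>1$, we obtain
\begin{equation}\label{eq:Q}
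\lambda F(u)\geq\frac{\lambda-1}{Q(u)},\qquad Q(u)=\Big(1-\frac1\lambda\Big)\sum_{k\geq0}\lambda^{-k}v(\theta^ku).
\end{equation}

Suppose that $\theta>0$, and let $q=(\lambda-1)/(\lambda-\theta)\in(0,1)$. Concavity of $v$ gives $Q(u)\leq v(u)-(1-q)uv'(u)$. Since $1-v/Q\leq Q/v-1$ and $(\lambda-1)(1-q)=(1-\theta)q$,
\[
\lambda\big(1-v(u)F(u)\big)\leq1+(\lambda-1)\Big(1-\frac{v(u)}{Q(u)}\Big)\leq1-(1-\theta)q\,\frac{uv'(u)}{v(u)} .
\]
Insert this in~\eqref{eq:Kpsi}. Using $(1-\theta)u=\theta(x-u)$ and the convexity of $\psi$,
\[
K_P\psi(x)\leq\psi(u)+\theta q\,(x-u)\psi'(u)\leq\psi(u)+\theta q\big(\psi(x)-\psi(u)\big).
\]
Now $\omega(\psi)=\omega(K_P\psi)$ is finite by~\eqref{eq:Kpsi}, and $\theta q<1$. Integrating against $\omega$ proves the first claim. If $p=1/2$ and $\theta<0$, then $v$, $\psi$ and $Q$ are even, and the same computation applies with $|\theta|$ in place of $\theta$.

For the second claim, note that $(1+\kappa z/2)^2-v(z)=(1+\kappa^2/4)z^2$. Hence
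\[
1+\frac{\kappa z}2-\sqrt{v(z)}\geq\frac{(1+\kappa^2/4)z^2}{2(1+\kappa z/2)} .
\]
Integrate this against $SP$, and use~\eqref{eq:Q} with $Q\leq\max v=1+\kappa^2/4$. This gives
\[
d\big(1-B(SP)\big)\geq\tfrac12\big(1+\kappa^2/4\big)\lambda F(\theta\kappa/2)\geq\tfrac12(\lambda-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
We have $B(\Lambda)=\sum_\ell\sqrt{\mu(\ell)\nu(\ell)}$ and $B(\Lambda_\varepsilon)=(1-\varepsilon)B(\Lambda)$, so each hypothesis is preserved when spins are revealed. By Lemmas~\ref{lem:dich} and~\ref{lem:unique}, it again suffices to derive a contradiction from a critical measure $\omega$ at a fixed point $P\neq\delta_0$.

In case (a), $v(x)=1-x^2$, so~\eqref{eq:c0} forces $\omega=\delta_0$. Then $\Phi(\omega)=-1/3<0$.

In case (b), $\tau\leq25/36$ and $v\leq25/24$. The function $g=7/(2v)$ satisfies $g''/2\geq7/(2v^2)>56/27$, so Lemma~\ref{lem:holder} applies by~\eqref{eq:c0}. We have $\frac{28}9\leq\frac7{2v^2}$ and $\sqrt v-v^2\leq\frac32(1-v)$. The integrand in~\eqref{eq:key} at $U=u$ is therefore at most
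\[
\frac{\frac72u^2+\frac32u(u-\kappa)-\frac72u(2u-\kappa)}{v(u)^2}=\frac{2(v(u)-1)}{v(u)^2}\leq\frac1{12}.
\]
On the other hand, $\lambda B(P)\leq2/\sqrt e$ by~\eqref{eq:c0}. So the left side of~\eqref{eq:key} is at least $\log\frac65-\frac13\log(2/\sqrt e)>0.11>\frac1{12}$.

In case (c), concavity and $\max v=1/(4p\bp)$ give $v(\theta x)\geq\min(1,v(x))\geq4p\bp\,v(x)$. Then~\eqref{eq:bh} implies $\lambda B(P)\geq(4p\bp)^{3/2}$, which contradicts~\eqref{eq:c0} and the hypothesis.
\end{proof}

\section{Conclusion}
For assortative block models at or below the Kesten-Stigum threshold, the community sizes alone decide whether BP is always optimal. The boundary is $p(1-p)=1/6$ at every average degree $d>1$. On one side of it no informative labels can create a second fixed point, and on the other side some labels make every algorithm of bounded depth suboptimal.

We have not proved that the same boundary holds above the threshold. For $p(1-p)\geq1/6$, Theorem~\ref{thm:above}(c) covers $\lambda\geq6$, so the range that our results leave open is $1<\lambda<6$ with $\min(p,1-p)<2/5$. We have also not treated disassortative models with unequal communities. In the first case, Lemmas~\ref{lem:dich} and~\ref{lem:unique} reduce the problem to excluding critical measures, and a sharper version of Lemma~\ref{lem:above} would be a natural next step.

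\end{document}
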